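\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathsf W}
\newcommand{\set}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\sep}{sep}

\title{Gluing multivariate Markov chains from their clique projections:\\ a sharp threshold at separation one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability masses on the cliques of a junction tree extend to a joint law whenever they agree on overlaps. This paper studies the same question for stationary finite Markov chains. Marginals are replaced by the coordinate projections of Choi, Wang and Wolfer, and the joint stationary law is left free. Suppose that every local transition probability is at least $1-s$ times the stationary mass of its destination. If $s\le 1/2$, then on every junction tree, local chains that agree on overlaps are the projections of one stationary chain. For $s<1/2$ this chain can be chosen to mix at a dimension-free rate. For every fixed $s>1/2$ the statement fails on three bits, and deciding whether a joint chain exists is PSPACE-complete. This holds even when the coordinates are binary, the junction tree is a path, and the local matrices are doubly stochastic and come from a finite list depending only on $s$. We also find the exact worst-case error, on junction trees, of a hierarchy of linear programs for the problem. As an application we consider chains that factorize over the cliques up to a Doob transform. Recognizing their projections is PSPACE-hard for $s>1/2$, and the closest such chain to a rapidly mixing chain can mix exponentially slowly.
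\end{abstract}

\noindent\textbf{Keywords.} Markov chains, marginal problem, junction trees, separation distance, information projection, Bell inequalities, PSPACE-completeness

\smallskip
\noindent\textbf{MSC codes.} 60J10, 62H22, 68Q17, 94A17

\section{Introduction}

Let $p_{XY}$ and $p_{YZ}$ be probability masses for two overlapping pairs of finitely valued random variables. If they induce the same mass $p_Y$, then
\[
p(x,y,z)=\frac{p_{XY}(x,y)\,p_{YZ}(y,z)}{p_Y(y)}
\]
has both of them as marginals. Vorob'ev \cite{V} determined how far this goes: agreement on overlaps guarantees a joint law exactly when the given sets of variables can be arranged in a junction tree. His theorem underlies exact inference and estimation in decomposable graphical models \cite{WJ}. Without a junction tree, deciding whether a joint law exists is NP-complete \cite{Pit}.

For a Markov chain, the counterpart of a marginal is a projection. Let $P$ be a $\pi$-stationary transition matrix on $\X=\X^{(1)}\times\dots\times\X^{(d)}$, and let $C\subseteq\set d:=\{1,\dots,d\}$. If $(X_t)$ is the stationary chain, then the keep-$C$-in matrix is
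\[
P^{(C)}(x,y):=\mathbb P\big(X_1^{(C)}=y\mid X_0^{(C)}=x\big).
\]
Choi, Wang and Wolfer \cite{CWW} developed the information geometry of these projections. For a partition of the coordinates, they showed that the tensor product of the projections is the closest factorizable chain in Kullback--Leibler (KL) divergence. With graphical models in mind they also considered overlapping cliques, where they obtained an inequality under a restriction on normalizing constants \cite[Section 2.4]{CWW}.

A theory for overlapping cliques needs an answer to a question that is trivial for partitions. Given stationary chains $P_i$ on cliques $C_i$, whose projections agree on overlaps, is there one stationary chain $P$ with $P^{(C_i)}=P_i$ for all $i$? We call such a chain a \emph{gluing}. On a junction tree, Vorob'ev's theorem gives a law for the pair $(X_0,X_1)$ under which $X_0$ and $X_1$ have the same law on every clique. Stationarity requires them to have the same law on all of $\X$.

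Our main result, Theorem \ref{thm:main}, locates the point at which this requirement becomes an obstruction. Suppose that the local chains, with stationary laws $\pi_i$, satisfy
\[
P_i(x,y)\ge(1-s)\,\pi_i(y)\qquad\text{for all }i,x,y.
\]
If $s\le1/2$, then a gluing exists on every junction tree, whatever the number and size of the cliques. If $s>1/2$, then partitions are the only systems of non-nested cliques on which a gluing always exists. Moreover, for every fixed $s>1/2$, existence is PSPACE-complete on a path of cliques of bounded size. Thus the problem passes from always solvable to PSPACE-complete among local chains that have positive entries and mix in a bounded number of steps.

The bound on the clique size in the hardness result grows as $s\downarrow1/2$. The hypothesis $s\le1/2$ is a strong one, but the construction behind it applies to all local chains that agree on the overlaps of a junction tree. It matches them to within KL divergence $\ln2$ on each clique, and a hierarchy of linear programs refines this bound (Theorem \ref{thm:hierarchy}).

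The closest earlier work concerns the extension of a law on a finite window to a translation-invariant field on $\mathbb Z^2$. Local consistency is known to be insufficient there, and tilings lead to undecidability \cite{Piv,CGHU,GKLS}. Those results suggest that a path of coordinates evolving in time can carry a computation. The contributions here are the threshold, and a way to carry the computation with prescribed positive matrices arbitrarily close to it. Crane, Holroyd and Russell \cite{CHR} study couplings of chains that have a common image chain. Our hypothesis is weaker, as it involves only two consecutive times. See also \cite{LZ} for a quantum marginal problem on chordal graphs, and \cite{ZKT} for relaxations of Markov processes by local marginals.

Two ideas in the proofs are borrowed. The obstruction is a Bell-type inequality \cite{CHSH,LG}. The computation is hidden from the projections by a private verification protocol in the style of Feige, Kilian and Naor \cite{FKN}. Broadbent and Grilo \cite{BG} used locally simulatable proofs for the same purpose in the quantum marginal problem.

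\subsection{Motivating example: two lifts of the same chain}\label{subsec:example}

Take three coordinates $a,b,c\in\{\pm1\}$ and a parameter $s\in[0,1]$.
\begin{itemize}
\item The chain $P_1$ acts on $(a,b)$. With probability $s$ it moves to $(a',b')=(b,a)$, and otherwise it moves to a uniform state.
\item The chain $P_2$ acts on $(b,c)$. With probability $s$ it moves to $(b',c')=(-c,b)$, and otherwise it moves to a uniform state.
\end{itemize}
Both matrices are doubly stochastic, and both project on $b$ to the chain of independent fair coin flips. Suppose that $(A_t,B_t,C_t)$ is a stationary gluing. Then
\[
\E A_1B_0=\E A_1B_2=\E C_1B_0=s,\qquad \E C_1B_2=-s.
\]
One of $B_0+B_2$ and $B_0-B_2$ vanishes, so
\begin{equation}\label{eq:chsh}
4s=\E\big[A_1(B_0+B_2)+C_1(B_0-B_2)\big]\le2.
\end{equation}
Hence no gluing exists for $s>1/2$. Inequality \eqref{eq:chsh} is the CHSH inequality \cite{CHSH}, and the four correlations are those of a noisy Popescu--Rohrlich box \cite{PR}. Each lift constrains the law of $(B_0,B_2)$, which the projection on $b$ does not record.

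\subsection{Organization of the paper}

Section \ref{sec:main} states and proves the threshold theorem. The construction of gluings is in Section \ref{subsec:refresh}. Section \ref{subsec:twostep} turns the example into a device for prescribing two-step laws, Section \ref{subsec:hide} uses it to encode computations, and Section \ref{subsec:proof} assembles the proof. Section \ref{sec:factor} treats the closest clique-factorizable chain, and Section \ref{sec:target} treats samplers with a prescribed target.

\section{The gluing problem and its threshold}\label{sec:main}

All state spaces are finite. A superscript $(C)$ denotes restriction or marginalization to the coordinates in $C$. A \emph{cover} is a sequence $(C_i)_{i=1}^n$ of nonempty sets, called cliques, whose union is $\set d$. A \emph{junction tree} is a tree on $\set n$ in which, for each coordinate $j$, the set $\{i:j\in C_i\}$ is connected.

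\begin{definition}[Edge measures and separation]
An \emph{edge measure} on $\Omega$ is a probability mass $W$ on $\Omega^2$ whose two marginals coincide. If $\pi$ is the common marginal, then $W(x,y)=\pi(x)P(x,y)$ for a unique $\pi$-stationary transition matrix $P$ on the support of $\pi$. We identify $W$ with this stationary chain. Its \emph{separation} is
\[
\sep(W):=\min\{s\in[0,1]:\ W\ge(1-s)\,\pi\otimes\pi\}.
\]
\end{definition}

This is the separation distance \cite{AD} of $P$ after one step. The marginal $W^{(C)}$ on $(\X^{(C)})^2$ is the edge measure of $P^{(C)}$, and $\sep(W^{(C)})\le\sep(W)$. A doubly stochastic matrix is always taken with the uniform stationary law.

\begin{definition}[Consistent families and gluings]
Let $\W=(W_i)_{i=1}^n$, where $W_i(x,y)=\pi_i(x)P_i(x,y)$ is an edge measure on $\X^{(C_i)}$. The family is \emph{consistent} if $W_i^{(C_i\cap C_j)}=W_j^{(C_i\cap C_j)}$ for all $i,j$. Its separation is $\max_i\sep(W_i)$. A \emph{gluing} is an edge measure $W$ on $\X$ with $W^{(C_i)}=W_i$ for all $i$. We write
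\[
\Delta(\W):=\min_W\max_i\|W^{(C_i)}-W_i\|_{TV},
\]
with the minimum over edge measures on $\X$. A gluing exists if and only if $\Delta(\W)=0$.
\end{definition}

We use the static theorem in the following form.

\begin{theorem}[Vorob'ev \cite{V}; see also \cite{AK,WJ}]\label{thm:V}
Suppose that the cover has a junction tree, and that probability masses $\mu_i$ on $\X^{(C_i)}$ agree on overlaps. Then they are the marginals of
\[
\mu(x)=\prod_i\mu_i(x^{(C_i)})\Big/\prod_{\{i,j\}}\mu_i^{(C_i\cap C_j)}(x^{(C_i\cap C_j)}),
\]
where the second product is over the edges of the tree and $0/0=0$. If the cover has no junction tree, then for some finite alphabets there are masses that agree on overlaps and have no common extension.
\end{theorem}

Let $t_{mix}$ be the least $t$ such that $\|P^t(x,\cdot)-\pi\|_{TV}\le1/4$ for all $x$ in the support of $\pi$.

\begin{theorem}[The threshold for gluing]\label{thm:main}
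Let $s\in[0,1]$.
\begin{enumerate}
\item (Existence) Let $s\le1/2$. On a cover with a junction tree, every consistent family of separation at most $s$ has a gluing of separation at most $2s$. This gluing satisfies $\|P^t(x,\cdot)-\pi\|_{TV}\le(2s)^t$. The bound $2s$ on the separation cannot be lowered.

\item (Classification of covers) Fix a cover in which no clique contains another. Consider the property that, for all finite alphabets, every consistent family of separation at most $s$ has a gluing. For $s\le1/2$, it holds if and only if the cover has a junction tree. For $s>1/2$, it holds if and only if the cover is a partition.

\item (Complexity) Let $s>1/2$. There is a finite list $\mathcal A_s$ of rational doubly stochastic matrices, each of separation at most $s$, with the following property. Consider consistent families on binary coordinates whose junction tree is a path and whose matrices belong to $\mathcal A_s$. Deciding whether such a family has a gluing is PSPACE-complete under polynomial-time many-one reductions. For some $c=c(s)>0$, it is NP-hard to distinguish $\Delta(\W)=0$ from $\Delta(\W)\ge c/n^2$.

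\item (Loss of mixing) Let $s>1/2$. There is a cover of finitely many bits, whose junction tree is a path, with the following property. For every $t$, some consistent family of separation at most $s$ has a positive gluing, while all its gluings have $t_{mix}\ge t$.
\end{enumerate}
\end{theorem}

\begin{remark}[Reversible families]\label{rk:reversible}
If every $W_i$ is symmetric, then the formula in Theorem \ref{thm:V}, applied to pairs $(x,y)$, gives a symmetric mass on $\X^2$. Consistent reversible chains on a junction tree therefore always have a reversible gluing. The threshold is an effect of irreversibility.
\end{remark}

\subsection{Gluing with refreshment and a hierarchy of linear programs}\label{subsec:refresh}

\begin{definition}[$T$-consistency]
Let $T\ge1$. A family is \emph{$T$-consistent} if there are laws $\rho_i$ on paths $(x_0,\dots,x_T)\in(\X^{(C_i)})^{T+1}$ that agree on overlaps, and such that every pair $(x_t,x_{t+1})$ has law $W_i$ under $\rho_i$.
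\end{definition}

Thus $1$-consistency is consistency, and a family with a gluing is $T$-consistent for all $T$. If each clique has at most $N$ states, then $T$-consistency is a linear program in at most $nN^{T+1}$ variables. We write $D_{KL}^{\pi}(P\|M):=\sum_{x,y}\pi(x)P(x,y)\ln(P(x,y)/M(x,y))$.

\begin{theorem}[The exact error at level $T$]\label{thm:hierarchy}
Let $T\ge1$.
\begin{enumerate}
\item (Refreshment) For every $T$-consistent family on a cover with a junction tree, there is an edge measure $G$ on $\X$ with
\begin{equation}\label{eq:refresh}
G^{(C_i)}=\frac{T}{T+1}W_i+\frac1{T+1}\pi_i\otimes\pi_i\qquad\text{for all }i.
\end{equation}
Hence $\Delta(\W)\le1/(T+1)$, and the transition matrix $P$ of $G$ satisfies $D_{KL}^{\pi_i}(P_i\|P^{(C_i)})\le\ln(1+1/T)$ for all $i$.

\item (Sharpness) Neither constant can be lowered. For the KL bound, this is meant among chains whose stationary law has the marginals $\pi_i$.
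\end{enumerate}
\end{theorem}

\begin{remark}[An approximation scheme]
With $T=\lceil1/\varepsilon\rceil$, the linear program distinguishes $\Delta(\W)=0$ from $\Delta(\W)\ge\varepsilon$ on any junction tree. Its running time is $N^{O(1/\varepsilon)}$ times a polynomial in the input size. By Theorem \ref{thm:main}, the dependence on $1/\varepsilon$ cannot be made polynomial unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\begin{proof}
For item (1), regard the whole path of a coordinate as a single variable. Theorem \ref{thm:V} gives a law $\rho$ on $\X^{T+1}$ with marginals $\rho_i$. Let $\mu_t$ and $\mu_{t,t+1}$ be the laws of $x_t$ and $(x_t,x_{t+1})$ under $\rho$. We use the standard device of concatenating independent blocks, and set
\[
G:=\frac1{T+1}\Big(\sum_{t=0}^{T-1}\mu_{t,t+1}+\mu_T\otimes\mu_0\Big).
\]
Both marginals of $G$ equal $(T+1)^{-1}\sum_{t=0}^T\mu_t$. Since $\mu_t^{(C_i)}=\pi_i$ for every $t$, we obtain \eqref{eq:refresh}. The two bounds follow because $G^{(C_i)}$ has marginal $\pi_i$ and dominates $\frac T{T+1}W_i$.

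For item (2), take a coordinate $b\in\mathbb Z_q$ and, for each $j\in\mathbb Z_q$, a coordinate $a_j\in\mathbb Z_q^T$. On the clique $C_j=\{b,a_j\}$, let $P_j$ be the permutation
\[
(y_0,y_1,\dots,y_T)\longmapsto(y_1,\dots,y_T,y_0+j),
\]
where $y_0$ is the value of $b$. Under each of these chains, $B_0,\dots,B_T$ are independent and uniform. So the family is $T$-consistent, and any tree on its cliques is a junction tree.

Now run any stationary chain on all the coordinates. If its first $T+1$ steps all follow $P_j$ on $C_j$, then $B_{T+1}=B_0+j$. This can hold for at most one $j$, so there are at least $q-1$ violations in total. Hence, for some $j$, a single step violates $P_j$ with probability at least $\theta:=(1-1/q)/(T+1)$. It follows that $\Delta(\W)\ge\theta$. If the stationary law is uniform on $C_j$, Jensen's inequality also gives $D_{KL}^{\pi_j}(P_j\|P^{(C_j)})\ge-\ln(1-\theta)$. Let $q\to\infty$.
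\end{proof}

\subsection{Prescribing two-step laws just above separation one half}\label{subsec:twostep}

In this subsection all coordinates are bits with values $\pm1$. The data are a cover $(B_i)_{i=1}^n$, nonempty sets $C_i\subseteq B_i$, and doubly stochastic matrices $V_i$ on $\{\pm1\}^{C_i}$. The sets $C_i$ need not have a junction tree.

\begin{definition}[Realization]
A pair $(Z,Z')$ of identically distributed states \emph{realizes} the data if, for every $i$:
\begin{itemize}
\item $Z^{(B_i)}$ is uniform;
\item given $Z^{(B_i)}$, the law of $Z'^{(C_i)}$ is $V_i(Z^{(C_i)},\cdot)$;
\item given $Z'^{(B_i)}$, the law of $Z^{(C_i)}$ is $V_i^\top(Z'^{(C_i)},\cdot)$.
\end{itemize}
\end{definition}

When $B_i=C_i$ for all $i$, a realization is just a gluing of $(V_i)$.

Fix $r\ge1$. For each $i$, add $r+1$ new bits $\xi_i=(\sigma,\kappa)\in\{\pm1\}\times\{\pm1\}^r$, and write $w=(z,\sigma,\kappa)$ for a state of $B_i\cup\xi_i$. Let $\chi_S(z):=\prod_{j\in S}z^j$. A \emph{test} at $i$ is a function
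\[
f(w)=\begin{cases}\epsilon_1\chi_S(z),&\kappa=k,\\ \epsilon_2\,\sigma,&\kappa\ne k,\end{cases}
\qquad \emptyset\ne S\subseteq C_i,\quad k\in\{\pm1\}^r,\quad \epsilon_1,\epsilon_2\in\{\pm1\}.
\]
Its average over $\xi_i$ is $\bar f=\epsilon_12^{-r}\chi_S$, which has mean zero. The negative of a test is a test. For fixed $S$, the $2^{r+1}$ tests with $\epsilon_1=1$ satisfy
\begin{equation}\label{eq:span}
\sum f=\sum\bar f=2\chi_S.
\end{equation}

For every $i$ and every ordered pair $(f,g)$ of tests at $i$, add one more bit $a=a_{i,f,g}$. On the clique $B_i\cup\xi_i\cup\{a\}$, which has $N_i=2^{|B_i|+r+2}$ states, define
\begin{equation}\label{eq:gadget}
\begin{split}
P_{i,f,g}\big((w,a),(w',a')\big):=\frac1{2N_i}\Big[&\big(1+a\,g(w')\big)\big(1+a'f(w)\big)\\
&+\big(1+a\,V_i^\top\bar f(w')\big)\big(1+a'\,V_i\bar g(w)\big)\Big].
\end{split}
\end{equation}
Here $V_i\bar g$ and $V_i^\top\bar f$ depend only on the coordinates in $C_i$. Let $\W^{[r]}$ be the family of all these matrices.

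\begin{theorem}[Encoding of two-step laws]\label{thm:encode}
The family $\W^{[r]}$ has the following properties.
\begin{enumerate}
\item (Local properties) It is a consistent family of doubly stochastic matrices, with separation at most $\frac12+2^{-r}$. If $(B_i)$ has a junction tree that is a path, then so does the new cover.

\item (Completeness) If the data have a realization, then $\W^{[r]}$ has a gluing.

\item (Soundness) Suppose that the projections of a stationary chain are all within $\varepsilon$ of $\W^{[r]}$ in total variation. Let $(Z_t)$ be its original coordinates. Then the law of $(Z_0^{(C_i)},Z_2^{(C_i)})$ is within $2^{|C_i|}4^{r+1}\varepsilon$ of the edge measure of $V_i$, for every $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with item (1). The functions $f$, $g$, $V_i^\top\bar f$ and $V_i\bar g$ have mean zero. Summing \eqref{eq:gadget} over $a'$ and then $w'$ gives $1$, and so does summing over $a$ and then $w$. The first product in \eqref{eq:gadget} is nonnegative. The second is at least $(1-2^{-r})^2$, since $|\bar f|=|\bar g|=2^{-r}$. Every entry is therefore at least $(\frac12-2^{-r})/N_i$.

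Summing the edge measure over $a$ and $a'$ shows that $(w,w')$ is uniform. The intersection of two distinct new cliques contains no bit $a_{i,f,g}$, so the family is consistent. For the junction tree, list the new cliques in the order of $i$ along the original path.

We turn to item (2). Let $(Z_{2t})_{t\in\mathbb Z}$ and $(Z_{2t+1})_{t\in\mathbb Z}$ be independent stationary chains, each with the law of the realization as its edge measure. Draw all the $\xi_i$ independently and uniformly at every time. Let $w_t$ be the resulting state of $B_i\cup\xi_i$, and give the bit $a_{i,f,g}$ the value
\[
A_t=g(w_{t+1})\quad\text{for even }t,\qquad A_t=f(w_{t-1})\quad\text{for odd }t.
\]
The full process $(X_t)$ is invariant in law under a shift by two. Hence the average of the laws of $(X_0,X_1)$ and $(X_1,X_2)$ is an edge measure.

In both pairs, the two values of $w$ are independent and uniform. In the first pair, $A_0=g(w_1)$ and $A_1=f(w_0)$. Its density with respect to the uniform law is the first product in \eqref{eq:gadget}. In the second pair, $A_1=f(w_0)$ and $A_2=g(w_3)$. Now $(w_0,w_2)$ is independent of $(w_1,w_3)$. So, given $(w_1,w_2)$, the bits $A_1$ and $A_2$ are independent, and their means are $V_i^\top\bar f(w_2)$ and $V_i\bar g(w_1)$ by the definition of a realization. The density is then the second product. This proves item (2).

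For item (3), let $\varrho:=\langle\bar f,V_i\bar g\rangle$, where the inner product is taken with respect to the uniform law. Under the edge measure of \eqref{eq:gadget},
\[
\E[a\,g(w')]=\E[a'f(w)]=\tfrac12(1+\varrho).
\]
Any signs $a,x,y$ satisfy $ax+ay\le1+xy$. Apply this to $A_1$, $f(w_0)$ and $g(w_2)$ in the given stationary chain. Each of the two expectations on the left is within $2\varepsilon$ of $(1+\varrho)/2$, so
\[
\E[f(w_0)g(w_2)]\ge\varrho-4\varepsilon.
\]
The clique of $(-f,g)$ gives the upper bound $\varrho+4\varepsilon$. Summing over tests as in \eqref{eq:span}, we obtain
\[
\big|\E[\chi_S(Z_0)\chi_{S'}(Z_2)]-\langle\chi_S,V_i\chi_{S'}\rangle\big|\le4^{r+1}\varepsilon
\]
for all nonempty $S,S'\subseteq C_i$. The bound also holds if $S$ or $S'$ is empty, because $Z_t^{(C_i)}$ is within $\varepsilon$ of uniform. These are all $4^{|C_i|}$ Fourier coefficients of the difference of the two laws. By Cauchy--Schwarz and Parseval, the $\ell^1$ norm of that difference is at most $2^{|C_i|}4^{r+1}\varepsilon$.
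\end{proof}

\subsection{Hiding a computation from the projections}\label{subsec:hide}

Let $\Sigma=\mathbb F_2^k$, and let $R_1,\dots,R_m\subseteq\Sigma^4$ be nonempty. They define a directed graph $\mathcal G$ on $\Sigma^{m+1}$, with loops allowed:
\[
y\to y'\quad\Longleftrightarrow\quad(y_j,y_{j+1},y'_j,y'_{j+1})\in R_j\ \text{ for all }j\in\set m.
\]
We want gluings to correspond to cycles of $\mathcal G$. The difficulty is that the local matrices must be written down without knowing any cycle. They must therefore enforce the relations while revealing nothing else about the trajectory.

\begin{theorem}[Universality above the threshold]\label{thm:universal}
Fix $s>1/2$ and $\Sigma$. There are a constant $K$ and a finite list of rational doubly stochastic matrices of separation at most $s$ with the following property. From $R_1,\dots,R_m$ one can compute, in polynomial time, a consistent family $\W$ of between $m$ and $Km$ matrices from this list, on binary coordinates and with a path as junction tree, such that:
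\begin{enumerate}
\item if $\mathcal G$ has a directed cycle, then $\W$ has a gluing;
\item if $\mathcal G$ has no directed walk with $L$ edges, then $\Delta(\W)\ge1/(KmL)$.
\end{enumerate}
In particular, $\W$ has a gluing if and only if $\mathcal G$ has a directed cycle.
\end{theorem}

\begin{proof}
We construct data for Theorem \ref{thm:encode}, identifying $\mathbb F_2$ with $\{\pm1\}$.

\emph{The data.} Fix injective codes, all denoted by $[\,\cdot\,]$, from the permutations, the subsets and the elements of $\Sigma^4$ into some $\mathbb F_2^p$. The coordinates are the bits of two \emph{shares} $u_j,v_j\in\Sigma$ for $j\in\set{m+1}$, and of three \emph{registers} $\alpha_j,\beta_j,\gamma_j\in\mathbb F_2^p$ for $j\in\set m$. The encoded word is $y=u+v$. For a transition, write
\[
\mathbf u_j=(u_j,u_{j+1},u'_j,u'_{j+1}),\qquad \mathbf v_j=(v_j,v_{j+1},v'_j,v'_{j+1}).
\]
For each $j\in\set m$ we define three edge measures. In each of them, the old values of the registers are uniform and independent of the other random choices.
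\begin{itemize}
\item[(a)] On $\{u_j,u_{j+1},\alpha_j,\beta_j\}$: choose $\mathbf u_j$ and a permutation $\tau$ of $\Sigma^4$ independently and uniformly. Add $[\tau]$ to $\alpha_j$ and $[\tau(R_j+\mathbf u_j)]$ to $\beta_j$.
\item[(b)] On $\{v_j,v_{j+1},\alpha_j,\gamma_j\}$: choose $\mathbf v_j$ and $\tau$ independently and uniformly. Add $[\tau]$ to $\alpha_j$ and $[\tau(\mathbf v_j)]$ to $\gamma_j$.
\item[(c)] On $\{\beta_j,\gamma_j\}$: choose a uniform set $M\subseteq\Sigma^4$ of size $|R_j|$ and a uniform element $e\in M$. Add $[M]$ to $\beta_j$ and $[e]$ to $\gamma_j$.
\end{itemize}
Each has uniform marginals, so it defines a doubly stochastic matrix. For $j\in\set{m+2}$ let
\[
B_j:=\{u_j,u_{j+1},v_{j-2},v_{j-1}\}\cup\{\alpha_l,\beta_l,\gamma_l:\ j-2\le l\le j\},
\]
omitting symbols whose index is out of range. Pair the sets in (a) and (c) with $B_j$, and the set in (b) with $B_{j+2}$. Every coordinate lies in consecutive sets $B_j$. Hence these $3m$ enclosing sets, listed by index, have a path as junction tree.

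Choose $r$ with $\frac12+2^{-r}\le s$, and let $\W=\W^{[r]}$. All cliques have bounded size, and $\Sigma^4$ has finitely many subsets. So only finitely many matrices can occur, and there are $O(m)$ cliques.

\emph{Proof of item (1).} Let $(y,y')$ be a uniformly chosen edge of a cycle. Independently, choose $u$, $u'$, the old registers and permutations $\tau_1,\dots,\tau_m$, all independent and uniform. Set $v=y+u$ and $v'=y'+u'$, and put
\[
M_j=\tau_j(R_j+\mathbf u_j),\qquad e_j=\tau_j(\mathbf v_j).
\]
Add $[\tau_j]$, $[M_j]$ and $[e_j]$ to $\alpha_j$, $\beta_j$ and $\gamma_j$ respectively. Call the old and new states $Z$ and $Z'$.

The new registers are again uniform and independent of $(y,y',u,u',\tau_1,\dots,\tau_m)$. Thus $Z$ and $Z'$ have the same law. The shares in any one $B_j$ have distinct indices, so $Z^{(B_j)}$ is uniform.

Given all of $Z$, the triple $(u'_j,u'_{j+1},\tau_j)$ is uniform, and so is $(v'_j,v'_{j+1},\tau_j)$. Since $y\to y'$, we have $\mathbf v_j\in R_j+\mathbf u_j$. Therefore, given all the shares and old registers, $(M_j,e_j)$ is a uniform set of size $|R_j|$ with a uniform element. So the conditional transition law on each of the three sets, given $Z$, is the one in (a), (b) or (c). The same argument applies backwards in time: given $Z'$, both $(u_j,u_{j+1},\tau_j)$ and $(v_j,v_{j+1},\tau_j)$ are uniform, and the law of $(M_j,e_j)$ is unchanged. Hence $(Z,Z')$ realizes the data, and Theorem \ref{thm:encode} supplies a gluing.

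\emph{Proof of item (2).} Suppose that a transition lies in the supports of (a), (b) and (c) for some $j$. The increment of $\alpha_j$ determines a single permutation $\tau$, and the three conditions together say that
\[
\tau(\mathbf v_j)\in\tau(R_j+\mathbf u_j).
\]
Thus $\mathbf u_j+\mathbf v_j\in R_j$.

Take a stationary chain attaining $\varepsilon=\Delta(\W)$, and let $Y_t$ be the value of $u+v$ at time $2t$. By the soundness part of Theorem \ref{thm:encode}, the pair $(Y_t,Y_{t+1})$ violates $R_j$ with probability at most $K\varepsilon$, for a constant $K=K(s,\Sigma)$. If $KmL\varepsilon<1$, then $Y_0,\dots,Y_L$ is a walk in $\mathcal G$ with positive probability. This proves item (2). The last assertion follows because walks in a finite acyclic graph have bounded length.
\end{proof}

\begin{remark}[All lengths at once]
Let every $R_j$ be the set of correctly matched $2\times2$ blocks of a set of Wang tiles, assumed nonempty. Away from its ends, the family is then periodic along the path. It has a gluing for every $m$ if and only if strips of every width can be tiled, that is, if and only if the plane can be tiled. By Berger's theorem \cite{Be} this is undecidable, for each fixed $s>1/2$, when the tile set is the input.
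\end{remark}

The next lemma is the usual tableau simulation of a Turing machine \cite{AB}, with a counter added to exclude unwanted cycles.

\begin{lemma}[Computations as cycles]\label{lem:tm}
Fix a nondeterministic one-tape Turing machine with a unique accepting configuration. There is an alphabet $\Sigma=\mathbb F_2^k$ with the following property. Given an input of length at most $m$ and an integer $1\le h\le m$, one can compute nonempty relations $R_1,\dots,R_m$ in time polynomial in $m$ such that:
\begin{enumerate}
\item if the machine accepts in fewer than $2^h$ steps using at most $m+1$ cells, then $\mathcal G$ has a directed cycle;
\item if the machine does not accept, then $\mathcal G$ has no directed walk with $2^{h+1}$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
A letter holds a tape symbol and, if the head is present, its state and next instruction. It also records whether the head is about to enter, from which side and in which state. Finally it holds a counter digit, a carry bit and a mode bit. The counter occupies the first $h$ cells.

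An edge $y\to y'$ requires all mode bits of $y$ to agree. In the mode \emph{run}, the word $y'$ holds the configuration after the recorded instruction, and the counter increases by one without overflow. In the mode \emph{restart}, the word $y$ holds the accepting configuration, and $y'$ holds the initial configuration with counter zero. The new content of each cell is determined by its old letter and its position. The remaining requirements are that neighbours agree about the mode, the carry and any crossing of the head, together with boundary conditions. All of these have the required local form. A restart edge exists, so the relations are nonempty.

An accepting computation followed by a restart is a cycle. Conversely, any $2^h$ consecutive edges include a restart. A walk with $2^{h+1}$ edges therefore contains two restarts, and between two consecutive restarts lies an accepting computation.
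\end{proof}

\subsection{Proof of the threshold theorem}\label{subsec:proof}

We need one elementary bound. If $\chi$ takes values $\pm1$ and has mean zero under the stationary law, then
\begin{equation}\label{eq:slow}
t_{mix}\ge\frac1{4\,\mathbb P(\chi(X_0)\ne\chi(X_2))}.
\end{equation}
Indeed, if $t=t_{mix}$ is finite, then $\frac14\le\mathbb P(\chi(X_0)\ne\chi(X_{2t}))\le t\,\mathbb P(\chi(X_0)\ne\chi(X_2))$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Item (1).} If $s=0$, extend the $\pi_i$ to a mass $\pi$ by Theorem \ref{thm:V} and take $\pi\otimes\pi$. If $0<s\le1/2$, then
\[
W_i':=\big(W_i-(1-s)\,\pi_i\otimes\pi_i\big)/s
\]
is a consistent family of edge measures with marginals $\pi_i$. Apply Theorem \ref{thm:hierarchy} to it with $T=1$. Let $G$ be the resulting edge measure and $\pi$ its marginal, and set
\begin{equation}\label{eq:gluing}
W:=2s\,G+(1-2s)\,\pi\otimes\pi.
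\end{equation}
Then $W^{(C_i)}=sW_i'+(1-s)\pi_i\otimes\pi_i=W_i$ and $\sep(W)\le2s$. At each step the chain resamples from $\pi$ with probability $1-2s$, which gives the mixing bound.

For sharpness, let $W$ be a gluing of the example in Section \ref{subsec:example} with parameter $s>0$. Let $\pi$ be its marginal and $s'=\sep(W)\ge s$. Then $(W-(1-s')\pi\otimes\pi)/s'$ is a gluing of the example with parameter $s/s'$. By \eqref{eq:chsh}, $s'\ge2s$.

\emph{Item (2).} If there is no junction tree, take masses $\mu_i$ without a common extension from Theorem \ref{thm:V}. The family $(\mu_i\otimes\mu_i)$ is consistent, has separation zero and has no gluing. Together with item (1), this settles $s\le1/2$. On a partition, the tensor product is always a gluing.

It remains to consider $s>1/2$ and a cover that has a junction tree but is not a partition. Two adjacent cliques, say $C_1$ and $C_2$, share a coordinate $b$. Choose $a\in C_1\setminus C_2$ and $c\in C_2\setminus C_1$. The cliques containing $a$ and those containing $c$ lie on opposite sides of this tree edge, so no clique contains both. Give each clique the appropriate projection of $P_1$ or $P_2$ from Section \ref{subsec:example}, and resample all other coordinates independently at each step. This family is consistent and has separation at most $s$. By \eqref{eq:chsh} it has no gluing.

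\emph{Item (3).} We first show that the problem is in PSPACE for arbitrary rational families. An edge measure is a circulation, so it is a convex combination of uniform measures on simple directed cycles in $\X$, including loops. The families with a gluing thus form the polytope $\mathcal M$ spanned by the projections of these cycles. Let $D$ be the number of entries in the input. By Carath\'eodory's theorem, $D+1$ cycles suffice.

A nondeterministic machine can guess $D+1$ closed walks, each of length at most $|\X|$, one state at a time. It stores only the first state, the current state and the counts of local transitions. These take polynomial space. It then solves the linear program for the $D+1$ weights. Savitch's theorem, $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{AB}, gives the upper bound.

For hardness, apply Lemma \ref{lem:tm} to a polynomial-space machine for a PSPACE-complete language, with $h$ and $m$ polynomial in the input length. By Theorem \ref{thm:universal}, the resulting family has a gluing if and only if the machine accepts.

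Next, use a polynomial-time nondeterministic machine for an NP-complete language, with $2^h\le m$ and $m$ polynomial in the input length. Accepted inputs give $\Delta(\W)=0$. All other inputs give $\Delta(\W)\ge1/(2Km^2)\ge1/(2Kn^2)$. Let $\mathcal A_s$ be the union of the lists for the two machines.

\emph{Item (4).} Choose $r$ with $\frac12+2^{-r}\le s$. Apply Theorem \ref{thm:encode} with $B_1=C_1$ a single bit and $V_1$ the identity. The data have a realization, so $\W^{[r]}$ has a gluing. Mix every member of $\W^{[r]}$ with the uniform edge measure, giving the latter weight $\eta>0$. The new family is consistent and has separation at most $s$. Mixing the gluing in the same way gives a positive gluing of it.

Any gluing of the new family has projections within $\eta$ of $\W^{[r]}$. By soundness, the original bit satisfies $\mathbb P(Z_0\ne Z_2)\le2\cdot4^{r+1}\eta$. This bit is uniform, so \eqref{eq:slow} applies. Let $\eta\to0$.
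\end{proof}

\section{Applications to the closest clique-factorizable chain}\label{sec:factor}

\begin{definition}[Factorization up to a Doob transform]
Given a cover $(C_i)$, let $\mathcal E$ be the set of transition matrices on $\X$ of the form
\[
M(x,y)=\frac{h(y)}{h(x)}\prod_{i=1}^nL_i(x^{(C_i)},y^{(C_i)}),
\]
where $h$ and the $L_i$ are positive functions.
\end{definition}

Under such a chain, the probability of a trajectory is a product over cliques, apart from factors at its two ends. This normalization differs from that of \cite[Section 2.4]{CWW}, where $\prod_iL_i$ is divided by its row sums. The next remark gives the reason for the change.

\begin{remark}[Row normalization does not reach all projections]
On the cliques $\{b,a_j\}$, $j\in\set n$, with values $\pm1$, take $P_j((b,a),(b',a'))=(1+s\,ab')/4$. For $0<s\le1/2$ this consistent family has a gluing. Suppose that some gluing is a row-normalized product. Given the old state and $b'$, the bits $a_j'$ are then independent, and the law of $a'_j$ depends only on $(b,a_j,b')$. Matching $P_j$ forces that law to be uniform. So the $a_j$ are independent and uniform at stationarity, and Bessel's inequality gives $ns^2=\sum_j(\E\,a_jb')^2\le1$. This is impossible for $n>s^{-2}$.
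\end{remark}

Write $D(P\|M):=D_{KL}^\pi(P\|M)$, where $\pi$ is the stationary law of $P$. The following is a case of the known theory of exponential families of Markov chains \cite{CCC,HW}. We include its short proof.

\begin{proposition}[Pythagorean identity]\label{prop:pyth}
For every positive transition matrix $P$, exactly one $\widehat P\in\mathcal E$ has the same edge measures as $P$ on all cliques. Moreover,
\[
D(P\|M)=D(P\|\widehat P)+D(\widehat P\|M)\qquad\text{for all }M\in\mathcal E.
\]
\end{proposition}

\begin{proof}
Maximize the entropy rate $-\sum W(x,y)\ln(W(x,y)/\pi(x))$ over the gluings of the projections of $P$. If a maximizer has a zero entry, then it has one in a row of positive mass. Mixing it with the edge measure of $P$, with small weight $\eta$, then gains entropy of order $\eta\ln(1/\eta)$ and loses $O(\eta)$. So a maximizer is positive.

The gradient of the entropy rate there is $-\ln\widehat P$. By the Lagrange conditions, $\ln\widehat P(x,y)$ is a sum of clique functions and a term $g(y)-g(x)$. Thus $\widehat P\in\mathcal E$. For $M\in\mathcal E$, the function $\ln(\widehat P/M)$ has the same form, so its means under the edge measures of $P$ and $\widehat P$ agree. This is the identity. If $M$ also has the given projections, the same argument gives $D(\widehat P\|M)=-D(M\|\widehat P)$, so $M=\widehat P$.
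\end{proof}

So $\widehat P$ is the closest member of $\mathcal E$ to $P$. For a partition it is $\otimes_iP^{(C_i)}$. In \cite[Section 2.5]{CWW} it is shown, for two blocks, that passing to this tensor product does not decrease the multiplicative spectral gap $\gamma_M(P):=1-\|P\|_{\ell_0^2(\pi)\to\ell_0^2(\pi)}$.

\begin{theorem}[Factorization over overlapping cliques]\label{thm:factor}
The following statements hold.
\begin{enumerate}
\item (Below the threshold) On a cover with a junction tree, every consistent family with positive stationary laws and separation less than $1/2$ consists of the projections of exactly one member of $\mathcal E$.

\item (Above the threshold) For each fixed $s>1/2$, it is PSPACE-hard to decide whether a rational consistent family of separation at most $s$ consists of the projections of a member of $\mathcal E$. This holds for binary coordinates, cliques of size bounded in terms of $s$, and a path as junction tree.

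\item (Exponential slowdown) On $\{\pm1\}^{n+1}$, with the edges of a star as cliques, there is a positive $P$ with $t_{mix}(P)\le2$ and $\gamma_M(P)\ge1/2$ such that
\[
t_{mix}(\widehat P)\ge\tfrac14(64/63)^{n/2},\qquad\gamma_M(\widehat P)\le2\,(63/64)^{n/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:pyth}, a family comes from a member of $\mathcal E$ if and only if it has a positive gluing, and that member is then unique.

For item (1), use \eqref{eq:gluing} with $s$ strictly between the separation of the family and $1/2$. Each $W_i'$ is then positive. So are the extension given by Theorem \ref{thm:V} and the gluing $W$.

For item (2), start from the instances of Theorem \ref{thm:main}(3). Mix each edge measure with the uniform one, giving the latter weight $\eta$. If the original family has a gluing, then the new family has a positive gluing. The vertices of the polytope $\mathcal M$ have denominators at most $2^d$. Hence $\mathcal M$ is defined by inequalities whose individual bit sizes are polynomial in $n$ \cite[Theorem 10.2]{Sch}. An instance outside $\mathcal M$ violates one of them by at least $2^{-\mathrm{poly}(n)}$. It therefore stays outside when $\eta=2^{-p(n)}$, for a sufficiently large fixed polynomial $p$.

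For item (3), write $x=(b,a_1,\dots,a_n)$, with cliques $\{b,a_j\}$. Choose $J>0$ with $\tanh2J=1/8$, and set
\[
L(x,x')=\prod_{j=1}^ne^{J(a_jb'+a_j'b)},\qquad h(x)=\sum_{b''=\pm1}e^{Jb''\sum_ja_j}.
\]
Direct summation gives $Lh=\lambda h$ with $\lambda=2^n(1+\cosh^n2J)$. So $M(x,x')=L(x,x')h(x')/(\lambda h(x))$ belongs to $\mathcal E$. Since $L$ is symmetric, the stationary law of $M$ is proportional to $h^2$. The law of $(X_0,X_1,X_2)$ is thus the marginal of a law with two extra spins $b_{-1},b_3$ and weights
\[
\prod_{t=0}^2\prod_{j=1}^ne^{Ja_{j,t}(b_{t-1}+b_{t+1})}.
\]
Summing out the $a_{j,t}$ shows that the even and odd spins $b_t$ form independent symmetric chains, with
\[
\mathbb P(B_0\ne B_2)=\frac1{1+\cosh^n2J}\le(63/64)^{n/2}.
\]
The two bounds for $M$ follow from \eqref{eq:slow} and from $(1-\gamma_M(M))^2\ge\E B_0B_2$.

Given the spins $b_t$, the $a_{j,t}$ are independent and take each value with probability at least $7/16$. The pair $(B_0,B_1)$ is uniform, and so is each pair $(B_0,A_{j,0})$. The projections of $M$ therefore have separation at most $1-(7/8)^2<1/4$. Formula \eqref{eq:gluing} with $s=1/4$ gives a positive gluing $P$ of them with separation at most $1/2$. Then $t_{mix}(P)\le2$ and $\gamma_M(P)\ge1/2$, while $\widehat P=M$ by uniqueness.
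\end{proof}

\section{Applications to samplers with a prescribed target}\label{sec:target}

So far the joint stationary law has been free. In Markov chain Monte Carlo it is fixed in advance, and reversibility then no longer suffices, even for the uniform target.

\begin{corollary}[Reversible gluing with a uniform target]
There is an absolute constant $k$ for which the following problem is PSPACE-hard. The input is a consistent family of rational symmetric stochastic matrices on binary coordinates, with cliques of size at most $k$ and a path as junction tree. The question is whether they are the projections of one symmetric stochastic matrix on $\X$.
\end{corollary}

\begin{proof}
Take an instance $(P_i)$ of Theorem \ref{thm:main}(3) with $s=3/4$, on $d$ bits. Add one new bit, shared by all cliques, and let $F$ be the matrix that flips it. With $\lambda=2^{-d}$, set
\[
Q_i:=\lambda\,P_i\otimes F+(1-\lambda)I.
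\]
We claim that $(P_i)$ has a gluing if and only if $(Q_i)$ has a doubly stochastic gluing.

Given a gluing of $(P_i)$, let $W$ be its tensor product with the edge measure of $F$. Let $\pi$ be the marginal of $W$, and let $U$ be the uniform law on the $d+1$ bits. Then $\lambda\pi\le U$. Hence $\lambda W+\operatorname{diag}(U-\lambda\pi)$ is an edge measure with marginal $U$, and its projections are the $Q_i$.

Conversely, in a gluing of $(Q_i)$, a transition that keeps the new bit fixed keeps every coordinate fixed. The remaining transitions therefore have equal marginals. After normalization they give a gluing of $(P_i)$. This proves the claim.

Now add a second shared bit, and consider the consistent symmetric matrices
\[
S_i:=\begin{pmatrix}0&Q_i\\Q_i^\top&0\end{pmatrix}.
\]
A doubly stochastic gluing of $(Q_i)$ gives a symmetric stochastic gluing of $(S_i)$ by the same formula. Any symmetric stochastic gluing of $(S_i)$ always flips the second bit, so its upper right block is a doubly stochastic gluing of $(Q_i)$. Adding a coordinate to every clique preserves the junction tree, which completes the reduction.
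\end{proof}

\end{document}
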